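# Distributed Nonconvex Optimization When Agents Hear Only the Sum of Their Neighbors' Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $I$ agents on a time-varying digraph. In each slot, an agent observes only a weighted *sum* of the messages broadcast by its in-neighbors. The weights are nonnegative integers that are neither known nor normalized. We give a randomized protocol that adds the agents' $m$-dimensional integer vectors *exactly*. For bounded weights it takes $O(D\log I)$ slots with high probability, where $D$ is the unknown time needed to flood one bit. Each agent sends and stores only $O(\log I)$ vectors of length $m+I$. The agents need to know $I$ and a bound on the weights, and to have labels, which can be drawn at random. The graphs may depend on the whole past, but not on the current coin tosses. The protocol runs a residual iteration that contracts in a $p$-adic norm, where the imbalance of the digraphs has no effect.

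For bounded weights, we show that the product of time and message length is optimal up to a polylogarithmic factor. We also find an $\varepsilon$-stationary point of a smooth nonconvex sum with bounded gradient, under a common convex constraint and regularizer, in $O(D(L\Delta/\varepsilon^2+\log I))$ expected slots. Here $L$ is the sum of the local smoothness constants and $\Delta$ is the initial gap. The leading term is optimal among zero-respecting methods. For weights of arbitrary bit length, if $D$ is known and the weighted graphs are fixed in advance, summation takes time nearly quadratic in $D$ and nearly linear in that bit length.

## I. Introduction

Many estimation, learning and control tasks over networks take the form

$$
\min_{\mathbf x\in\mathcal K}\;U(\mathbf x)\triangleq F(\mathbf x)+G(\mathbf x),\qquad F\triangleq\sum_{i=1}^I f_i. \tag{1}
$$

The smooth, possibly nonconvex cost $f_i$ is private to agent $i$. The convex regularizer $G$ and the convex set $\mathcal K\subseteq\mathbb R^m$ are common to all agents.

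Sun, Scutari and Palomar [1] solved (1) over time-varying digraphs with the algorithm SONATA. Its communication pattern is very economical: an agent keeps a few vectors, broadcasts them, and uses only the sum of what arrives. It never has to tell incoming messages apart. This suits a wireless medium, which adds simultaneous transmissions by itself [12], [13], and it makes the cost of a slot essentially independent of the in-degree.

This economy has come at two prices. First, the weights in the sum must be normalized. SONATA needs column-stochastic weights, which in practice means that senders know their out-degrees. Second, the convergence bounds for SONATA and for the underlying push-sum protocol are exponential in the number of agents in the worst case [2]–[4]. Liang, Song and Yuan [5] recently replaced column by row stochasticity, using labels and a header of $I$ scalars. Their guaranteed contraction over $D$ slots is $1-\kappa^{D}$, where $\kappa$ is the smallest positive weight and $D$ is the flooding time. This bound is still exponential.

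Polynomial bounds are known in distributed computing, under other conditions. Token forwarding [6] and network coding [7], [8] deliver all $I$ vectors to every agent, in $O(I^2)$ and $O(I)$ slots respectively on always-connected graphs. These bounds do not improve when $D\ll I$. The sublinear algorithms of [10] require undirected graphs with a stable connected subgraph. All these works assume that messages are received separately. Estimators based on minima [11] run in flooding time, but their cost grows with the inverse square of the relative error.

This leaves a basic question. *Can agents that hear only a sum, and store only a few vectors, optimize as fast as information can cross the network?* We show that they can when the weights are bounded integers. This case includes every digital broadcast network, because a receiver can always add its messages with unit weights. We call the scheme *P-Adic Residual Tracking In Time-varying Additive networks* (PARTITA). The results are as follows.

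i) With unknown weights in $\{0,\dots,\bar a\}$, $\bar a\le I$, PARTITA computes exact sums in $O(\bar aD\log I)$ slots with high probability. Messages and memory are nearly linear in $m+I$ (Theorem 1).

ii) If the weighted graphs are fixed in advance and $D$ is known, the factor $\bar a$ can be replaced by $D\log(2\bar a)$, up to logarithms (Theorem 2).

iii) Without knowledge of out-degrees, a message length nearly linear in $m+I$ is necessary for exact summation at this speed. This remains true if messages are received separately and memory is unlimited (Theorem 3).

iv) In the setting of i), an $\varepsilon$-stationary point of (1) is found in $O(D(L\Delta/\varepsilon^2+\bar a\log I))$ expected slots. All iterates are feasible, and the step-size does not depend on the network (Theorem 4).

We know of no earlier protocol for arbitrary time-varying digraphs that computes exact sums in time polynomial in $D$ and $\log I$ under sum-only reception. Nor do we know of one that does so with messages and memory nearly linear in $m+I$.

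Several ingredients are borrowed. Letting each agent correct its own coefficient, read from a header, is the idea of [5]. The mixing step is random network coding with small memory, analyzed as in [7], [9]. Gaining one $p$-adic digit at a time recalls Dixon's method for linear systems [14]. The outer optimization loop follows [16]–[18]. The new idea is to run the coefficient correction modulo a prime power, which removes the exponential ill-conditioning of directed mixing.

Section II develops the protocol. Section III compares it with current schemes and gives the lower bound. Section IV applies it to Problem (1), and Section V concludes. Proofs are in the Appendix.

## II. Algorithmic Design

There are $I\ge2$ agents, labeled $1,\dots,I$, and each knows $I$. Section II-C removes the need for labels. We write $\log$ for the binary logarithm and $\mathbb Z_q$ for the integers modulo $q$.

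**On the channel.** In slot $n=0,1,\dots$, each agent $j$ broadcasts a word $\mathbf s_j[n]\in\{0,1\}^N$. Agent $i$ observes only the integer vector

$$
\mathbf r_i[n]=\sum_{j=1}^I a_{ij}[n]\,\mathbf s_j[n]. \tag{2}
$$

If senders write integers in binary at agreed positions, the receiver obtains their weighted sum from (2) by linearity.

**Assumption A (On the weights).**

- **(A1)** Each $a_{ij}[n]$ belongs to $\{0,1,\dots,\bar a\}$. The agents know the integer $\bar a\geq1$, but not the weights.
- **(A2)** The matrix $\mathbf A[n]=(a_{ij}[n])$ may depend on the data and on everything that happened before slot $n$. The coins tossed in slot $n$ and later are independent of it and of that past.

**On the network topology.** The edge $(j,i)$ is present in slot $n$ if $a_{ij}[n]>0$. A *journey* is a walk that, in each slot, either stays in place or follows an edge present in that slot.

**Assumption B (On the flooding time).** There is an integer $D$ such that every window of $D$ consecutive slots contains a journey from every agent to every other agent.

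Unless stated otherwise, the agents do not know $D$. The $B$-strongly connected sequences of [1] satisfy Assumption B with $D\le IB$. Indeed, $IB$ consecutive slots contain $I-1$ complete blocks, and each block informs at least one new agent until all are informed. On well-connected networks $D$ is far smaller.

### A. PARTITA at a glance

Suppose that agent $j$ holds a row vector $\mathbf v_j\in\mathbb Z_q^{m'}$ and that the goal is $\sum_j\mathbf v_j$. All agents maintain the same running total $\mathbf y$ and the same multipliers $\rho_1,\dots,\rho_I$, such that

$$
\mathbf y+\sum_j\rho_j\mathbf v_j=\sum_j\mathbf v_j\pmod q. \tag{3}
$$

Initially $\mathbf y=\mathbf 0$ and $\rho_j=1$. Thus $\rho_j\mathbf v_j$ is the part of agent $j$'s vector that has not yet been counted.

Suppose the network delivers *some* combination $\mathbf u=\sum_jc_j\rho_j\mathbf v_j$, together with its coefficients $\mathbf c$. Then (3) is preserved by the update

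$$
\mathbf y\leftarrow\mathbf y+\mathbf u,\qquad \rho_j\leftarrow(1-c_j)\rho_j\quad(j=1,\dots,I). \tag{4}
$$

Over the reals, this iteration can be very slow. The coefficient $c_j$ is a sum over paths, and the coefficients of different agents can differ by exponential factors. Scaling them so that the largest does not overshoot leaves the smallest with almost no effect.

Modulo $q=p^w$, with $p$ prime, there is no overshoot. Multiplication by $1-c_j$ never removes a factor $p$ from $\rho_j$, and it adds one whenever $c_j\equiv1\pmod p$. After $w$ such events, $\rho_j=0$. It therefore suffices to make each $c_j$ *random modulo $p$*, however many paths contribute to it. The next three steps achieve this.

**Step 1: Self-timed phases.** Each agent goes through phases $1,2,\dots$, starting phase 1 in slot 0. Its *record* for a phase consists of a payload and an attendance vector $\mathbf h_i\in\{0,1\}^I$. On entering the phase, it sets $\mathbf h_i$ to the unit vector $\mathbf e_i$.

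The broadcast word has three fields, and phase $r$ uses field $r\bmod3$. An agent broadcasts its records for the current and the previous phase, and fills the rest of the word with zeros. It reads only the field of its current phase.

Agent $i$ *accepts* a slot if the received attendance count is positive at some position where $\mathbf h_i$ is zero. It then sets all such positions to one and updates its payload. Otherwise it ignores the slot. When $\mathbf h_i=\mathbf 1$, the agent freezes the record and enters the next phase in the following slot. After finishing a computation, it continues with empty phases, so that slower agents can finish too.

In an *OR phase*, the payload is a bit string. On acceptance, the agent sets to one every bit whose received count is positive. Agent 1 can *announce* a string in one OR phase, with all other agents starting from the zero string.

**Lemma 1.** *Under (A1) and Assumption B:*

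*(a) The phase numbers of any two agents differ by at most one. The field read by an agent contains only records of its current phase.*

*(b) If all agents have entered phase $r$ by slot $n$, then all have entered phase $r+1$ by slot $n+D$.*

*(c) An agent that completes an OR phase holds the bitwise OR of all initial payloads.*

**Step 2: Random mixing.** Let $S=\lceil\log(2I^2)\rceil$. In a *mixing phase*, the payload of agent $i$ is a matrix $\mathbf Z_i\in\mathbb Z_q^{S\times(m'+I)}$. Initially its first row is $(\rho_i\mathbf v_i,\mathbf e_i)$ and its other rows are zero.

In every slot in which agent $k$ broadcasts this record, frozen or not, it draws a fresh uniform matrix $\mathbf R_k[n]\in\mathbb Z_q^{S\times S}$. It sends $\mathbf R_k[n]\mathbf Z_k\bmod q$ in place of $\mathbf Z_k$. On acceptance, agent $i$ performs

$$
\mathbf Z_i\leftarrow\mathbf Z_i+\sum_k a_{ik}[n]\,\mathbf R_k[n]\mathbf Z_k\pmod q, \tag{5}
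$$

where $k$ ranges over the agents broadcasting a record of this phase. The sum in (5) is supplied by the channel. By linearity, every row of every $\mathbf Z_i$ has the form $(\sum_jc_j\rho_j\mathbf v_j,\mathbf c)$ for some $\mathbf c\in\mathbb Z_q^I$.

**Step 3: Correcting the residuals.** On completing the mixing phase, agent 1 draws a uniform $\boldsymbol\lambda\in\mathbb Z_q^S$ and announces $(\mathbf u,\mathbf c)=\boldsymbol\lambda^T\mathbf Z_1$. Every agent then applies (4).

A mixing phase and the announcement that follows it form one *pass*. To analyze a pass, we define the *route of $j$*. Start at agent 1, in the slot of the mixing phase in which it first sets attendance bit $j$. Move to the lowest-labeled in-neighbor that sent this bit in that slot, and repeat until agent $j$ is reached. The route of agent 1 is empty.

**Lemma 2.** *Let Assumptions A and B hold. Fix an agent $j$ and a prime $p$ dividing $q$. Condition on the history up to a time before any agent has begun the pass. Suppose that, given this history, no weight on the route of $j$ can be divisible by $p$. Then $c_j\equiv1\pmod p$ with conditional probability at least $1/(2p)$.*

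### B. P-adic residual tracking in time-varying additive networks

Let the inputs belong to $\{0,\dots,2^b-1\}^m$, and set $\beta=\lceil\log I\rceil$. Each agent splits every entry into digits of $\beta$ bits. This gives a vector $\mathbf v_j$ of length $m'=m\lceil b/\beta\rceil$. The entries of $\sum_j\mathbf v_j$ are smaller than $4^\beta$, and they determine the sum of the inputs.

Let $p$ be the least prime larger than $\bar a$. By Bertrand's postulate, $p\le2\bar a$. Let $q=p^w$ be the least power of $p$ that is at least $4^\beta$.

> **Algorithm 1: PARTITA**
>
> **Data:** digit vectors $\mathbf v_i$; $\mathbf y=\mathbf 0$; $\rho_1=\dots=\rho_I=1$. Arithmetic is modulo $q$.
>
> **[S.1]** If every $\rho_j$ is zero, recombine the digits of $\mathbf y$ and return the result.
>
> **[S.2] Mixing:** run a mixing phase on the rows $(\rho_i\mathbf v_i,\mathbf e_i)$.
>
> **[S.3] Correction:** agent 1 announces $(\mathbf u,\mathbf c)$, and every agent applies (4).
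>
> **[S.4]** Go to [S.1].

**Theorem 1.** *Suppose that Assumptions A and B hold with $\bar a\le I$. Then Algorithm 1 has the following properties.*

*(1)* [exactness] *Every value returned is the exact sum of the inputs.*

*(2)* [time] *For every $\delta\in(0,1)$, with probability at least $1-\delta$ all agents return within*

$$
2D\left\lceil4p\ln(4I^3/\delta)\right\rceil=O\big(\bar aD\log(I/\delta)\big)
$$

*slots. The expected number of passes is at most*

$$
T\triangleq1+\left\lceil4p\big(1+\ln(4I^3)\big)\right\rceil=O(\bar a\log I). \tag{6}
$$

*(3)* [resources] *The word length $N$, and the number of bits that an agent keeps between slots, are*

$$
O\big((mb+(m+I)\log I)\log I\big).
$$

### C. Discussion on Algorithm 1

**On large weights.** Nonnegative fixed-point weights become integers after a common rescaling, but $\bar a$ is then exponential in their bit length. The linear dependence on $\bar a$ can be avoided. A small random prime is unlikely to divide any weight on a given route, and an agent that is unlucky with one set of primes can carry its residual over to another.

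**Theorem 2.** *Let (A1) and Assumption B hold, with any $\bar a$. Suppose that the sequence $(\mathbf A[n])_n$ is fixed in advance and that the agents know $D$. For $\delta\in(0,1)$, set $\Lambda=\log\big(2ID\log(2\bar a)/\delta\big)$. A variant of Algorithm 1 ends within*

$$
O\big(D^2\log(2\bar a)\,\Lambda^4\big)
$$

*slots, using words and memory of $O((mb+I)\Lambda^3)$ bits. With probability at least $1-\delta$, all agents return the exact sum. Otherwise all report failure.*

**On noise.** Since (2) is integer valued, rounding removes any disturbance whose entries are smaller than $1/2$ in absolute value. Suppose each entry is corrupted by centered Gaussian noise of variance $\sigma^2$. By a union bound, the first $n$ slots are error free with probability at least $1-\delta$ whenever $\sigma^{-2}\ge8\ln(2INn/\delta)$.

**On the labels.** Deterministic anonymous agents cannot in general compute averages by blind broadcasts [24]. With private coins and known $I$, labels cost one additional phase. The construction is a form of two-level hashing [22].

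**Proposition 1.** *Let Assumptions A and B hold, and let $\delta\in(0,1)$. Anonymous agents that know $I$ can acquire the labels $1,\dots,I$ in one initial phase of at most $D$ slots, with probability at least $1-\delta$. The phase uses $O(I\log^3(I/\delta))$ bits per word. If it fails, no agent completes it.*

## III. PARTITA and Current Algorithms

### A. Connection with current algorithms

Table I lists the guarantees for computing one sum. Push-sum preserves the total through normalized weights. PULM [5] and PARTITA both let the network produce wrong coefficients and then repair them. PULM makes the coefficient errors small in absolute value, whereas PARTITA makes them divisible by a high power of $p$.

**Table I.** Computing one sum. Memory is counted in vectors of length at most $m+I$.

| Scheme | Weights | Reception | Memory | Bound on slots |
|---|---|---|---|---|
| Push-sum, SONATA [1]–[4] | real, column stochastic | sum | $O(1)$ | exponential in $IB$; approximate |
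| PULM [5] | real, row stochastic | sum | $O(1)$ | $D\kappa^{-D}$ times a logarithm; approximate |
| Network coding [7], [8] | not used | separate messages | $I$ | $O(I)$ if always connected; exact |
| Theorem 1 | unknown integers, at most $\bar a\le I$ | sum | $O(\log I)$ | $O(\bar aD\log I)$; exact |
| Theorem 2 | unknown integers, fixed in advance | sum | polylogarithmic | $D^2\log(2\bar a)$ times logarithms; exact |

The earlier schemes keep some advantages. SONATA and PULM are deterministic and accept real weights, and SONATA has no header of length $I$.

### B. The header cannot be avoided

The next bound holds in a model that is more generous than ours. Its two-hub network is in the spirit of the lower bound of Kuhn and Oshman [15] for counting an *unknown* set of agents. Here the set of agents is known, and we use a discrepancy argument [23].

**Theorem 3.** *Let $D\ge2$. Consider any protocol with $N$-bit broadcasts. The agents may have labels, shared randomness, unlimited memory and knowledge of $D$, and may receive messages separately. They are not told their out-neighbors or out-degrees.*

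*Suppose that agent 1 returns the sum within $n$ slots with probability at least $2/3$, for all inputs in $\{0,\dots,2^b-1\}^m$ and all fixed graph sequences satisfying Assumption B. Then*

$$
Nn\ \ge\ \lfloor D/2\rfloor\cdot\max\left\{mb-1,\ \frac{I-17}{10}\right\}.
$$

For bounded $\bar a$, the product of time and word length in Theorem 1 is therefore optimal up to a factor $O(\log^3I)$.

## IV. Application to Nonconvex Optimization

### A. The algorithm and its complexity

**Assumption C (Problem setup).**

- **(C1)** The set $\mathcal K$ is nonempty, closed and convex, and $G:\mathbb R^m\to\mathbb R$ is convex.
- **(C2)** Each $f_i$ is continuously differentiable on an open set containing $\mathcal K$, and $\nabla f_i$ is $L_i$-Lipschitz on $\mathcal K$. We set $L=\sum_iL_i>0$.
- **(C3)** $\|\nabla F\|_\infty\le\Gamma$ on $\mathcal K$.
- **(C4)** The common starting point $\mathbf x[0]\in\mathcal K$ satisfies $U(\mathbf x[0])-\inf_{\mathcal K}U\le\Delta<\infty$.

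The agents know the constants $L_i$ and $\Gamma$, but need not know $\Delta$. Local computations are exact, and $\|\cdot\|$ is the Euclidean norm. Using the linearized surrogate of [1], define

$$
\begin{aligned}
\widehat{\mathbf x}(\mathbf x,\mathbf g)&\triangleq\arg\min_{\mathbf z\in\mathcal K}\ \mathbf g^T(\mathbf z-\mathbf x)+2L\|\mathbf z-\mathbf x\|^2+G(\mathbf z),\\
J(\mathbf x)&\triangleq4L\,\|\widehat{\mathbf x}(\mathbf x,\nabla F(\mathbf x))-\mathbf x\|.
\end{aligned} \tag{7}
$$

The measure $J$ vanishes exactly at the stationary points of (1). It equals $\|\nabla F\|$ when $\mathcal K=\mathbb R^m$ and $G=0$. We call $\mathbf x$ *$\varepsilon$-stationary* if $J(\mathbf x)\le\varepsilon$.

The agents track $\nabla F$ by a common vector $\mathbf g[k]$, which they update in one of two ways.

**Refresh.** Let $\zeta=\varepsilon/10$ and $\eta=2\zeta/(I\sqrt m)$. Let $b$ be the least integer with $2^{b-1}>\Gamma/\eta+I/2$. Each agent rounds $\nabla f_i(\mathbf x)/\eta$ to a nearest integer vector and reduces it modulo $2^b$. Algorithm 1 adds these residues.

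By (C3), the entries of the sum of the rounded vectors are smaller than $2^{b-1}$ in absolute value, so the result determines that sum. Multiplying it by $\eta$ gives a vector $\mathbf Q(\mathbf x)$ with

$$
\|\mathbf Q(\mathbf x)-\nabla F(\mathbf x)\|\le\zeta. \tag{8}
$$

**Sampled correction.** Let $\mathbf d_k=\mathbf x[k+1]-\mathbf x[k]$. Agent 1 draws independent labels $i_1,\dots,i_T$, choosing $i$ with probability $L_i/L$, where $T$ is given by (6). For each $t$, agent $i=i_t$ forms

$$
\sqrt m\ \frac{\nabla f_i(\mathbf x[k+1])-\nabla f_i(\mathbf x[k])}{L_i\|\mathbf d_k\|},
$$

which is taken to be zero if $\mathbf d_k=\mathbf 0$. It rounds each entry to an adjacent integer, independently and without bias, and obtains $\boldsymbol\nu_t\in\mathbb Z^m$.

Since $\|\boldsymbol\nu_t\|_1\le2m$, a signed unary code stores $\boldsymbol\nu_t$ in $4m$ bits. One OR phase with $T$ blocks therefore delivers all these vectors to all agents, who set

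$$
\mathbf g[k+1]=\mathbf g[k]+\frac{L\|\mathbf d_k\|}{T\sqrt m}\sum_{t=1}^T\boldsymbol\nu_t. \tag{9}
$$

> **Algorithm 2: PARTITA for Problem (1)**
>
> **Data:** $\mathbf x[0]\in\mathcal K$, $\varepsilon>0$. Compute $\mathbf g[0]=\mathbf Q(\mathbf x[0])$ and set $k=0$.
>
> **[S.1]** Every agent computes $\mathbf x[k+1]=\widehat{\mathbf x}(\mathbf x[k],\mathbf g[k])$.
>
> **[S.2]** Agent 1 tosses a coin with heads probability $1/T$. It announces the outcome and the labels $i_1,\dots,i_T$.
>
> **[S.3]** On tails, apply (9). On heads, set $\mathbf g[k+1]=\mathbf Q(\mathbf x[k+1])$, and return $\mathbf x[k+1]$ if
> $$4L\,\|\widehat{\mathbf x}(\mathbf x[k+1],\mathbf g[k+1])-\mathbf x[k+1]\|\le\varepsilon-\zeta.$$
>
> **[S.4]** Set $k\leftarrow k+1$ and go to [S.1].

**Theorem 4.** *Suppose that Assumptions A–C hold with $\bar a\le I$. Then Algorithm 2 has the following properties.*

*(1)* [consensus and stationarity] *All agents generate the same iterates, which lie in $\mathcal K$. With probability one they return the same point, and any point returned is $\varepsilon$-stationary.*

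*(2)* [time] *The expected number of slots until all agents return is at most*

$$
D\left(400\,\frac{L\Delta}{\varepsilon^2}+14T\right)=O\left(D\left(\frac{L\Delta}{\varepsilon^2}+\bar a\log I\right)\right).
$$

*(3)* [resources] *The word length is $N=O\big((m(b+\bar a)+I\log I)\log I\big)$, where $b=O(\log(Im(1+\Gamma/\varepsilon)))$. Besides the problem data, an agent keeps $O(N)$ bits and $O(1)$ vectors of $\mathbb R^m$.*

**Remark 1 (Large weights).** The proof bounds the expected number of iterations by $100L\Delta/\varepsilon^2+3T$ for every integer $T\ge1$. In the setting of Theorem 2, take $T=1$ and compute each refresh by that theorem with $\delta=1/2$, repeating on failure. The expected number of slots is then $O\big(D^2\log(2\bar a)\Lambda^4(1+L\Delta/\varepsilon^2)\big)$.

### B. Optimality of the rate

Let $\mathcal K=\mathbb R^m$, $G=0$ and $\mathbf x[0]=\mathbf 0$. A method is *zero-respecting* if it obeys the following rule. A coordinate of a point that an agent queries or returns may be nonzero only if it was nonzero in an earlier gradient. That gradient must have been evaluated by the agent itself, or by an agent from which a journey has since reached it.

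Algorithm 2 obeys this rule, because both of its rounding operations preserve zeros. The next bound is the standard argument of [19]–[21], restated for our model. We claim no novelty for it.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For all $I\ge2$, $D\ge1$ and $L,\Delta,\varepsilon>0$ with $L\Delta/\varepsilon^2\ge1/c$, there is an instance satisfying Assumptions A–C, with $\bar a=1$ and $m=O(L\Delta/\varepsilon^2)$, on which every zero-respecting method needs at least $cDL\Delta/\varepsilon^2$ slots to return an $\varepsilon$-stationary point. This holds even with separate, unbounded messages and unlimited memory.*

For bounded weights, hearing only a sum with unknown weights therefore costs a constant factor in the worst-case number of slots, plus an additive $O(D\log I)$.

## V. Conclusion

The broadcast-and-add pattern of SONATA is enough to optimize at the speed of flooding on arbitrary time-varying digraphs with bounded integer weights. No stochasticity of the weights is required, and $O(\log I)$ vectors of length $m+I$ suffice for messages and memory. The exponential constants of earlier sum-only schemes are thus not forced by this communication model.

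The results rely on randomization and on weights that are integer multiples of a known unit. We do not know whether comparable bounds hold for deterministic protocols, or for arbitrary real weights in the presence of noise.

## Appendix

### A. Proof of Lemma 1

(a) We use induction on the slot. Let $r$ be the smallest phase number at the start of a slot, and suppose all agents are in phase $r$ or $r+1$. The records being broadcast belong to phases $r-1$, $r$ and $r+1$, which use different fields. Hence records of different phases never mix.

It follows that attendance bit $j$ of a phase can be set only after agent $j$ has entered that phase. Some agent has not entered phase $r+1$, so nobody completes phase $r+1$ in this slot. At the start of the next slot, all agents are again in phase $r$ or $r+1$.

(b) Suppose agent $i$ is still in phase $r$ at the start of slot $n+D$. By (a), all agents are in phase $r$ or $r+1$ during slots $n,\dots,n+D-1$. They all broadcast their phase-$r$ records in these slots.

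Fix $j$ and follow a journey from $j$ to $i$ in this window. Since the weights are nonnegative, each receiver on the journey either has bit $j$ already or accepts and sets it. Thus $\mathbf h_i=\mathbf 1$ at the end of the window, a contradiction.

(c) By induction, the payload of agent $i$ is always the OR of the initial payloads of the agents marked in $\mathbf h_i$. ∎

### B. Proof of Lemma 2

Let $\mathbf z_i\in\mathbb Z_p^S$ be column $m'+j$ of $\mathbf Z_i$, reduced modulo $p$. Initially $\mathbf z_j\ne\mathbf 0$.

Consider a slot $n$, and condition on the past and on $\mathbf A[n]$. Acceptance depends only on attendance bits, so the set of accepting agents is now determined. By (A2), the matrices $\mathbf R_k[n]$ are still independent and uniform, and so are their reductions modulo $p$. For an accepting agent $i$ there are two cases.

- Every sender $k$ in (5) has $a_{ik}[n]\mathbf z_k=\mathbf 0$ modulo $p$. Then $\mathbf z_i$ does not change.
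- Some sender has $a_{ik}[n]\mathbf z_k\ne\mathbf 0$ modulo $p$. Then $a_{ik}[n]\mathbf R_k[n]\mathbf z_k$ is uniform on $\mathbb Z_p^S$ and independent of the other terms. Hence the new $\mathbf z_i$ is uniform.

Call it an *accident* if the second case produces $\mathbf z_i=\mathbf 0$. Each acceptance is an accident with conditional probability at most $p^{-S}$. Each agent accepts at most $I-1$ times in a phase. The expected number of accidents is therefore at most $I^22^{-S}\le1/2$. So, with probability at least $1/2$, there is no accident before agent 1 completes the phase.

Without accidents, a nonzero $\mathbf z_i$ stays nonzero. Each edge on the route of $j$ is used in an accepted slot, and its weight is nonzero modulo $p$. By induction along the route, $\mathbf z_1\ne\mathbf 0$ when agent 1 completes the phase. In that case $c_j=\boldsymbol\lambda^T\mathbf z_1$ is uniform modulo $p$, and it equals 1 with probability $1/p$. ∎

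### C. Proof of Theorem 1

(1) By Lemma 1(c), all agents apply the same updates (4), and these preserve (3). When every $\rho_j$ is zero, $\mathbf y=\sum_j\mathbf v_j$ modulo $q$. The entries of this sum lie in $[0,q)$, so the equality holds over the integers.

(2) Since $p>\bar a$, no positive weight is divisible by $p$. Also, no agent begins a pass before agent 1 has drawn the vector $\boldsymbol\lambda$ of the preceding pass. Lemma 2 therefore applies to each pass, conditionally on the outcomes of all earlier passes.

Imagine that the passes continue forever. Let $X_j(t)$ count the passes among the first $t$ in which $c_j\equiv1\pmod p$. Then

$$
\mathbb E\big[2^{-X_j(t)}\big]\le\Big(1-\frac1{4p}\Big)^t\le e^{-t/(4p)}.
$$

If $X_j(t)\ge w$, then $\rho_j=0$. Moreover $w\le2\beta$, so $2^w\le4^\beta<4I^2$. Markov's inequality and a union bound over $j$ give

$$
\Pr(\text{more than }t\text{ passes are needed})\le I\,2^we^{-t/(4p)}\le4I^3e^{-t/(4p)}. \tag{10}
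$$

By Lemma 1(b), all agents finish $t$ passes within $2Dt$ slots. This gives the high-probability bound. The expected number of passes is at most

$$
1+\int_0^\infty\min\{1,4I^3e^{-t/(4p)}\}\,dt\le T.
$$

The same bounds on the number of passes hold, conditionally on the past, when Algorithm 1 is called within a longer sequence of phases.

(3) We have $q<p\,4^\beta\le8I^3$. A record has at most $I+S(m'+I)\lceil\log q\rceil$ bits, and $m'\le m(b/\beta+1)$. A word consists of three fields of this size. An agent keeps two records, its input, $\mathbf y$, the multipliers, and its phase number modulo 3. ∎

### D. Proof of Theorem 2

*The variant.* Set

$$
M=\lceil\log(I/\delta)\rceil,\qquad \ell=4M,\qquad P=\lceil16\,\ell D\log(2\bar a)\rceil.
$$

Let $p_*$ be the $P$-th prime, so that $p_*=O(P\log P)$, and let $t=\lceil4p_*\ln(4\ell)\rceil$.

Agent $j$ keeps a residual $\boldsymbol\xi_j\in(\mathbb R/\mathbb Z)^{m'}$, initially $4^{-\beta}\mathbf v_j$. All agents keep a common total $\boldsymbol\sigma\in(\mathbb R/\mathbb Z)^{m'}$, initially zero. They run $M$ *batches*, each consisting of the following steps.

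1. Agent 1 announces a uniformly random set of $\ell$ of the first $P$ primes. Let $q$ be their product.
2. Agent $j$ rounds $q\boldsymbol\xi_j$ to a nearest vector $\widetilde{\mathbf v}_j\in\mathbb Z_q^{m'}$.
3. The agents run exactly $t$ passes modulo $q$ on the vectors $\widetilde{\mathbf v}_j$, starting from $\mathbf y=\mathbf 0$ and $\rho_j=1$.
4. They set $\boldsymbol\sigma\leftarrow\boldsymbol\sigma+\mathbf y/q$ and $\boldsymbol\xi_j\leftarrow\rho_j\widetilde{\mathbf v}_j/q$, modulo 1. If $\rho_j=0$, they all mark $j$ as finished.

If every agent is marked at the end, they round $4^\beta\boldsymbol\sigma$ to the nearest vector modulo $4^\beta$ and recombine the digits. Otherwise they report failure.

*Exactness.* By (3), the quantity $\boldsymbol\sigma+\sum_j\boldsymbol\xi_j$ changes only through the rounding in step 2. Each batch changes an entry by at most $I/(2q)\le I2^{-\ell}/2$. Since $I\le2^M$, $M<2^M$ and $\beta\le M$, the total change is at most

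$$
IM\,2^{-4M}/2<4^{-\beta}/2.
$$

The residual of a finished agent is zero and stays zero. If all agents are finished, the final rounding therefore gives $\sum_j\mathbf v_j$.

*Probability of success.* The attendance bits of all phases evolve as a function of the graph sequence alone. Hence all routes, and their weights, are fixed before the primes are drawn.

When agent $j$ enters a phase, all agents have entered the preceding one. By Lemma 1(b), all complete the new phase within $2D$ slots. The route of $j$ thus has at most $2D$ edges, and at most $2D\log\bar a$ primes divide a weight on it. Call these primes *bad* for $j$ in that pass.

Fix $j$ and a batch, and condition on the history before its primes are drawn. List the $\ell$ chosen primes in random order, so that each is uniform among the first $P$. For each of them, the expected fraction of passes in which it is bad is at most

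$$
\frac{2D\log\bar a}{P}\le\frac1{8\ell}.
$$

By Markov's inequality and a union bound, with probability at least $3/4$ every chosen prime is good in at least $t/2$ passes.

Condition on such a choice. By Lemma 2, for each chosen prime $p$, the probability that $c_j\equiv1\pmod p$ never occurs is at most $e^{-t/(4p_*)}\le1/(4\ell)$. If it occurs for every chosen prime, then $\rho_j=0$, because $q$ is squarefree. Each batch therefore marks $j$ with conditional probability at least $1/2$. The failure probability is at most $I2^{-M}\le\delta$.

*Cost.* There are $M(1+2t)=O(D\log(2\bar a)\Lambda^4)$ phases, and Lemma 1(b) charges $D$ slots for each. We have $S=O(\Lambda)$ and $\log q=O(\Lambda^2)$, so a record has $O((m'+I)\Lambda^3)$ bits. The entries of $\boldsymbol\sigma$ are rationals of $O(\Lambda^3)$ bits. Finally, $m'\le mb$. ∎

### E. Proof of Proposition 1

Let $\ell=\max\{4,\lceil\log(2I/\delta)\rceil\}$. The payload is a table of $I$ buckets, each with $\ell$ rows of $\ell^2$ bits. Every agent picks a uniform bucket and sets one uniform bit in each row of that bucket. In every slot, agents OR what they receive into their tables.

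Define the *score* of a table by adding, over all buckets, the largest number of ones in a row of the bucket. An agent completes the phase when its score equals $I$. The score never exceeds the number of agents that have contributed to the table. A completing agent therefore holds the OR of all $I$ tables.

If this full table has score $I$, the test is equivalent to having heard from everyone, and the proof of Lemma 1 applies unchanged. In each bucket, take the first row with the most ones. The ones in these rows correspond bijectively to the agents, and each agent takes the rank of its own bit as its label. If the full table has a smaller score, nobody completes the phase.

A given bucket receives $\ell$ or more agents with probability at most $1/\ell!\le2^{-\ell}$. If it receives fewer, each row has a collision with probability at most $1/2$, independently of the other rows. Hence, with probability at least $1-2I2^{-\ell}\ge1-\delta$, every bucket has a collision-free row. The full table then has score $I$. ∎

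### F. Proof of Theorem 3

Call agents 1 and 2 *hubs*, and the other $k=I-2$ agents *sources*. Consider digraphs in which each hub is heard by all other agents, and each source is heard by one or both hubs and by nobody else. These digraphs have diameter at most 2.

Let $d=\lfloor D/2\rfloor$. Use one such digraph in the slots congruent to $d-1$ modulo $d$, and no edges in the other slots. Assumption B holds, and at most $n/d$ of the first $n$ slots are active.

*The term $mb$.* Let all sources be heard by hub 2 only. Give hub 2 a uniform input and all other agents zero. Hub 1 receives at most $Nn/d$ bits, so it succeeds with probability at most $2^{Nn/d-mb}$. Hence $Nn/d\ge mb-1$.

*The term $I$.* Give the hubs zero inputs. Independently for each source, choose a uniform bit as its first input entry, with all other entries zero. Also choose uniformly whether it is heard by hub 1, hub 2 or both.

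For each source, Alice is given its bit if hub 1 hears it, and the symbol $*$ otherwise. Bob is given the same information for hub 2. A source's behavior depends only on its label, its bit, the coins and the hubs' broadcasts. Treat all coins as shared. Each player can then simulate one hub and the sources that it hears, provided the players exchange the hubs' broadcasts in the active slots.

At the end, Alice sends the parity of the first entry of hub 1's output. This computes the parity of the source bits with $C\le2Nn/d+1$ bits of communication. Fix the coins so that the success probability under our distribution remains at least $2/3$.

For one source, the six possible pairs of symbols are equally likely. Index rows and columns by $0,1,*$, and give each possible pair the sign $(-1)^{\text{bit}}$. The signed distribution is $\mathbf W/6$, where

$$
\mathbf W=\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.
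$$

This symmetric matrix has trace 0, determinant 0 and squared Frobenius norm 6. Its eigenvalues are therefore $0$ and $\pm\sqrt3$. For any sets $\mathcal X,\mathcal Y\subseteq\{0,1,*\}^k$,

$$
\left|\mathbf 1_{\mathcal X}^T(\mathbf W/6)^{\otimes k}\mathbf 1_{\mathcal Y}\right|\le3^k\left(\frac{\sqrt3}{6}\right)^k=\left(\frac{\sqrt3}{2}\right)^k.
$$

The simulation is defined for every pair of symbol strings. Its transcripts partition these pairs into at most $2^C$ rectangles $\mathcal X\times\mathcal Y$, and the answer is constant on each. The probability of success minus the probability of error is at least $1/3$. Thus $1/3\le2^C(\sqrt3/2)^k$.

Since $\log(2/\sqrt3)>1/5$ and $\log3<2$, we get $C\ge k/5-2$. Therefore $2Nn/d\ge(I-17)/5$. ∎

### G. Proof of Theorem 4

All sums and announcements are exact. The agents therefore compute the same $\mathbf x[k]$ and $\mathbf g[k]$, and the law of these sequences does not depend on the network. Feasibility follows from (7).

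The point $\widehat{\mathbf x}(\mathbf x,\mathbf g)$ is a proximal map evaluated at $\mathbf x-\mathbf g/(4L)$. Since proximal maps are nonexpansive,

$$
4L\,\|\widehat{\mathbf x}(\mathbf x,\mathbf g)-\widehat{\mathbf x}(\mathbf x',\mathbf g')\|\le4L\|\mathbf x-\mathbf x'\|+\|\mathbf g-\mathbf g'\|. \tag{11}
$$

By (8) and (11), the quantity tested in [S.3] is within $\zeta$ of $J(\mathbf x[k+1])$. Any point returned is thus $\varepsilon$-stationary. Conversely, the test succeeds whenever it is performed at a point with $J\le\varepsilon-2\zeta=0.8\,\varepsilon$.

*Step 1: Descent.* Let $\boldsymbol\omega_k=\mathbf g[k]-\nabla F(\mathbf x[k])$. Strong convexity of the subproblem in (7) gives

$$
\mathbf g[k]^T\mathbf d_k+G(\mathbf x[k+1])-G(\mathbf x[k])\le-4L\|\mathbf d_k\|^2.
$$

Combine this with the $L$-smoothness of $F$ and with $|\boldsymbol\omega_k^T\mathbf d_k|\le\frac L2\|\mathbf d_k\|^2+\frac1{2L}\|\boldsymbol\omega_k\|^2$. We obtain

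$$
U(\mathbf x[k+1])\le U(\mathbf x[k])-3L\|\mathbf d_k\|^2+\frac{\|\boldsymbol\omega_k\|^2}{2L}. \tag{12}
$$

*Step 2: Tracking error.* Let $\mathbb E_k$ denote expectation given the coins, sampled labels and roundings of iterations $0,\dots,k-1$. These determine $\mathbf x[k+1]$, $\mathbf d_k$ and $\boldsymbol\omega_k$.

The vectors $L\|\mathbf d_k\|\boldsymbol\nu_t/\sqrt m$ are conditionally independent, with mean $\nabla F(\mathbf x[k+1])-\nabla F(\mathbf x[k])$. Since $\mathbb E_k\|\boldsymbol\nu_t\|^2\le m+m/4$, their second moments are at most $2L^2\|\mathbf d_k\|^2$. Averaging over the coin gives

$$
\mathbb E_k\|\boldsymbol\omega_{k+1}\|^2\le\Big(1-\frac1T\Big)\|\boldsymbol\omega_k\|^2+\frac{2L^2\|\mathbf d_k\|^2+\zeta^2}{T}. \tag{13}
$$

*Step 3: A potential function.* Define

$$
V_k=U(\mathbf x[k])-\inf_{\mathcal K}U+\frac TL\|\boldsymbol\omega_k\|^2\ \ge0.
$$

By (12) and (13),

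$$
\mathbb E_kV_{k+1}\le V_k-\frac1L\Big(L^2\|\mathbf d_k\|^2+\tfrac12\|\boldsymbol\omega_k\|^2\Big)+\frac{\zeta^2}L.
$$

Since $\mathbf x[k+1]=\widehat{\mathbf x}(\mathbf x[k],\mathbf g[k])$, inequality (11) gives $J(\mathbf x[k+1])\le5L\|\mathbf d_k\|+\|\boldsymbol\omega_k\|$. By the Cauchy–Schwarz inequality,

$$
J(\mathbf x[k+1])^2\le27\Big(L^2\|\mathbf d_k\|^2+\tfrac12\|\boldsymbol\omega_k\|^2\Big).
$$

Consequently,

$$
\mathbb E_kV_{k+1}\le V_k-\frac{J(\mathbf x[k+1])^2}{27L}+\frac{\varepsilon^2}{100L}. \tag{14}
$$

*Step 4: Counting iterations.* Call an executed iteration *good* if $J(\mathbf x[k+1])\le0.8\,\varepsilon$, and *bad* otherwise. Its type is determined before its coin is tossed. A good iteration ends the algorithm with probability $1/T$, so the expected number of good iterations is at most $T$.

Let $\gamma=\varepsilon^2/(100L)$. By (14), the conditional expected change of $V_k$ is at most $\gamma$ in a good iteration. It is at most $-\gamma$ in a bad one, because $0.64/27>0.02$.

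Sum these inequalities over the iterations executed up to a finite horizon. Use $V_k\ge0$ and $V_0\le\Delta+T\gamma$, and let the horizon grow. By monotone convergence, the expected number of bad iterations is at most $\Delta/\gamma+2T$. The expected total number of iterations is therefore at most $100L\Delta/\varepsilon^2+3T$.

*Step 5: Counting slots.* By Theorem 1, a refresh takes at most $2T$ phases in conditional expectation. An iteration uses one announcement, followed by either one OR phase or, with probability $1/T$, a refresh. It thus takes at most four phases in conditional expectation. Including the initial refresh, the expected number of phases is at most

$$
2T+4\left(\frac{100L\Delta}{\varepsilon^2}+3T\right)=\frac{400L\Delta}{\varepsilon^2}+14T.
$$

Lemma 1(b) gives part (2), and hence termination with probability one.

For part (3), note that $b\ge\log I$. The phases outside Algorithm 1 have payloads of $4mT$ or $O(T\log I)$ bits. The claim follows from Theorem 1(3), from (6), and from $\bar a\le I$. ∎

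### H. Proof of Proposition 2

We use the function $H=\sum_{k=1}^mH_k$ of [19], where $H_1(\mathbf x)=-\Psi(1)\Phi(x_1)$ and

$$
H_k(\mathbf x)=\Psi(-x_{k-1})\Phi(-x_k)-\Psi(x_{k-1})\Phi(x_k)\qquad(k\ge2).
$$

The following facts are proved in [19, Lemmas 1–3].

- The functions $\Psi$ and $\Phi$ are smooth and bounded, with bounded first and second derivatives, and $\Psi=0$ on $(-\infty,1/2]$.
- $H(\mathbf 0)-\inf H\le12m$.
- $\|\nabla H(\mathbf x)\|>1$ whenever $x_m=0$.

The terms with odd $k$ involve disjoint sets of coordinates, as do the terms with even $k$. Each of the two partial sums therefore has an $\ell_0$-Lipschitz gradient, for an absolute constant $\ell_0$.

Set $s=2\ell_0\varepsilon/L$ and $m=\lfloor L\Delta/(24\ell_0\varepsilon^2)\rfloor$, and let $F(\mathbf x)=\varepsilon s\,H(\mathbf x/s)$. Split the agents into two groups of nearly equal size. One group shares the odd terms equally, and the other shares the even terms. Then $\sum_iL_i=L$, the initial gap is at most $\Delta$, and $\nabla F$ is bounded. Every $\varepsilon$-stationary point has $x_m\neq0$.

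Let the digraph be complete in the slots congruent to $D-1$ modulo $D$, and empty otherwise. For $k\ge2$, the gradient of $H_k$ vanishes when $x_{k-1}=0$. Coordinate $k$ can therefore first appear in a gradient only in the group that owns $H_k$, at a point with $x_{k-1}\ne0$. Coordinate $k-1$ first appears in the other group, so an active slot separates the two events. Reaching $x_m\ne0$ takes at least $(m-1)D$ slots, which proves the claim. ∎
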